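\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\newcommand{\prob}[1]{\textnormal{\textsc{#1}}}
\newcommand{\FCC}{\prob{Modi\-fi\-ca\-tion-Fair Cluster Completion}}
\newcommand{\CTA}{\prob{Cluster Transformation by Edge Addition}}
\newcommand{\FP}{\prob{4-Partition}}
\newcommand{\diff}{\Delta_{\mathrm{ed}}}
\DeclareMathOperator{\ed}{\#ed}
\newcommand{\probDef}[3]{\begin{center}\begin{minipage}{0.95\textwidth}
#1\\[4pt]\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:}&#2\\ \textbf{Question:}&#3
\end{tabularx}\end{minipage}\end{center}}

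\title{\Large\bf Modification-Fair Cluster Completion:\\ Hardness from One Congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \prob{Cluster Completion}, few edges are to be inserted into a graph so that all of its
components become cliques. This is easy. Froese, Kellerhals, and Niedermeier showed, however, that
the task becomes NP-hard once the vertices are colored red and blue and both colors must receive
about the same average number of insertions. Their theorem holds for every constant tolerance, even
if new edges may only join vertices of equal color. We give a simpler proof of the full theorem.
Earlier reductions use cliques of several orders of magnitude, determine by successive estimates
which of them get merged, and then apply convexity. Ours uses one clique per input number, all of
nearly the same size~$M$, and is verified by reading a single equation modulo~$M$.
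\end{abstract}

\section{Introduction}

Fairness constraints can change the complexity of a clustering problem drastically. A clear example
comes from graph-based data clustering, where one modifies edges to obtain a \emph{cluster graph},
that is, a disjoint union of cliques (\emph{clusters}). If only insertions are permitted, then it is
optimal to complete each connected component. Froese, Kellerhals, and Niedermeier~\cite{FKN22}
additionally required that two groups of vertices share the modifications in proportion to their
sizes. Their main hardness result says that this makes the insertion problem NP-hard.

The reason is that fairness may force a solution to \emph{waste} a prescribed number of edges on a
graph that already is a cluster graph. Nearly all of the work lies in showing that it is hard to hit
such a number exactly. One would like to prescribe the number of edges of $n$ equally large clusters
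and thereby encode a partition problem. The obstacle is that the number of clusters is free: a larger
number of unequal clusters might have just as many edges. This note offers a shorter way around that
obstacle.

\paragraph{Related work.}
Froese et al.~\cite[Section~3]{FKN22} reduce from \prob{Numerical 3D Matching}, using small, medium,
and large cliques. A chain of lemmas shows that every cluster contains exactly one large clique. This
fixes the number of clusters, and the Cauchy--Schwarz inequality then makes their sizes equal.
Madathil and Meeks~\cite{MM24} reuse this reduction for clusterings with balanced sizes.

The shortest earlier argument that we know of is due to Luo, Molter, Nichterlein, and
Niedermeier~\cite[Lemma~1]{LMNN21}. It is stated for a dynamic clustering problem, but its instances
force an exact number of insertions, so it can replace the reduction above. It follows the same plan,
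starting from \prob{3-Partition} and adding auxiliary large cliques that serve as bins. When the
problem itself limits the number of clusters, the obstacle disappears and no such bins are needed;
see Derakhshan et al.~\cite[Appendix~A]{DGRWW26}.

\paragraph{Our contributions.}
We reprove the hardness theorem of Froese et al.\ (Theorem~\ref{thm:main}) without first controlling
the number of clusters. We store the input in small signed deviations of the clique sizes from a
common value~$M$. Modulo~$M$, the prescribed number of edges says that the squared deviations of the
clusters sum to zero. This sum is smaller than~$M$, so all of its terms vanish at once. As a result,
we need no hierarchy of clique sizes, no estimates on the cost of unwanted merges, and no convexity;
see Table~\ref{tab:compare}.

The new part is this construction and its analysis (Section~\ref{sec:transform}). The passage to
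fairness (Section~\ref{sec:fair}) is that of Froese et al., which we prove again in full. Taking the
edge count of $n$ equal clusters as the target is also from earlier work~\cite{FKN22,LMNN21}, and
shifting all numbers of a partition instance is a standard device. The only result used without proof
is the strong NP-hardness of \FP{} (Proposition~\ref{prop:gj}).

\begin{table}[t]
\centering\small
\caption{Three proofs that inserting an exact number of edges into a cluster graph is NP-hard.}
\label{tab:compare}
\medskip
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
Proof & Clique sizes & Steps of the backward direction\\
\midrule
Froese et al.~\cite{FKN22} & three scales & bound the budget; large cliques stay apart; medium cliques
join large ones; small cliques join large ones; Cauchy--Schwarz; one clique of each scale per cluster\\
\addlinespace
Luo et al.~\cite{LMNN21} & two scales & large cliques stay apart; small cliques join large ones;
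split the budget; convexity\\
\addlinespace
Section~\ref{sec:transform} & one scale & reduce one equation modulo~$M$; note that its terms are
nonnegative\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Problem definition and an initial observation.}
Let $G$ be a graph whose vertices are split into a \emph{red} set~$R$ and a \emph{blue} set~$B$. For
a set~$S$ of vertex pairs, let $\ed_S(v)$ count the pairs in~$S$ that contain~$v$, and let
\[
 \diff(S)\coloneqq\left|\frac{1}{|R|}\sum_{v\in R}\ed_S(v)-\frac{1}{|B|}\sum_{v\in B}\ed_S(v)\right|.
\]
A pair is \emph{mono-colored} if it lies within~$R$ or within~$B$.

\probDef{\FCC}
{A graph $G$ with $V(G)=R\uplus B$, an integer $k\ge0$, and a rational $\delta\ge0$.}
{Is there a set $S$ of at most $k$ non-edges with $\diff(S)\le\delta$ whose insertion makes $G$ a
cluster graph?}

For color classes of equal size, fairness depends on the mono-colored pairs alone.

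\begin{observation}\label{obs:fair}
Let $|R|=|B|=N$, and let $S$ have $k_R$ pairs within~$R$ and $k_B$ pairs within~$B$. Then
$\diff(S)\le\delta$ if and only if $|k_R-k_B|\le\lfloor\delta N/2\rfloor$.
\end{observation}

\begin{proof}
A red--blue pair adds $1/N$ to both averages, so $\diff(S)=2|k_R-k_B|/N$. The claim follows since
$k_R-k_B$ is an integer.
\end{proof}

\section{Modification Fairness: Hardness of Completion}\label{sec:fair}

Our goal is the following statement.

\begin{theorem}[Froese, Kellerhals, and Niedermeier~\cite{FKN22}]\label{thm:main}
For each fixed $\delta\ge0$, \FCC{} is NP-hard, and so is its variant in which all inserted edges
must be mono-colored.
\end{theorem}

As in the original proof, we pass through an uncolored problem.

\probDef{\CTA}
{A cluster graph $H$ on $N$ vertices and an integer $k\ge0$.}
{Is there a set of exactly $k$ non-edges whose insertion into $H$ again gives a cluster graph?}

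Theorem~\ref{thm:cta} below shows that this problem is NP-hard for $k\le N^2/4$. We may also assume
$N\ge2\delta+6$, since this excludes only finitely many instances.

\begin{construction}[for Theorem~\ref{thm:main}]\label{con:fair}
Given such an instance $(H,k)$, let $d\coloneqq\lfloor\delta N/2\rfloor$. The graph~$G$ is the
disjoint union of a blue copy of~$H$ and a red $N$-vertex cycle with all but $k+d$ of its chords. The
cycle has enough chords because
\[
 k+d\le\frac N2\Bigl(\frac N2+\delta\Bigr)\le\frac{N(N-3)}{2}.
\]
The output is the instance $(G,2k+d,\delta)$.\hfill$\diamond$
\end{construction}

\begin{lemma}\label{lem:fair}
The instance $(H,k)$ has a solution if and only if $(G,2k+d,\delta)$ has one. Moreover, every
solution of the latter consists of mono-colored pairs.
\end{lemma}

\begin{proof}
Given a solution of $(H,k)$, insert its $k$ blue edges and the $k+d$ missing red edges. This yields a
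cluster graph, meets the budget, and is fair by Observation~\ref{obs:fair}.

Conversely, a solution of $(G,2k+d,\delta)$ inserts all $k+d$ missing red edges, as $G[R]$ is
connected. By Observation~\ref{obs:fair}, it inserts at least $k$ edges within~$B$. This exhausts the
budget, so it inserts exactly $k$ edges within~$B$ and none between the colors. These $k$ edges solve
$(H,k)$.
\end{proof}

Construction~\ref{con:fair} takes polynomial time. Hence Lemma~\ref{lem:fair} and
Theorem~\ref{thm:cta} imply both parts of Theorem~\ref{thm:main}.

\section{Transforming Cluster Graphs}\label{sec:transform}

It remains to prove the hardness of the uncolored problem.

\begin{theorem}\label{thm:cta}
\CTA{} is NP-hard, even for instances with $k\le N^2/4$.
\end{theorem}

We reduce from \FP. Its input consists of positive integers $a_1,\dots,a_{4n}$ and a target~$t$ with
$\sum_i a_i=nt$. The task is to split the $4n$ numbers into $n$ quadruples of sum~$t$ each.

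\begin{proposition}[Garey and Johnson~{\cite[Theorem~4.3 and its proof]{GJ79}}]\label{prop:gj}
\FP{} is NP-hard, even if all numbers are written in unary and $t$ is odd.
\end{proposition}

The parity condition comes for free: the textbook reduction has the target $t=40r^4+15$ for an
integer~$r$ (it is also reproduced in~\cite{IMW17}).\footnote{Alternatively, take a unary
\prob{3-Partition} instance with $3n$ numbers and target~$u$, append $n$ copies of $u+1$, and set
$t=2u+1$. No quadruple of sum~$t$ holds two appended numbers, so in a solution each quadruple consists
of one of them and a triple of sum~$u$.}
We assume $n\ge2$, the case $n=1$ being trivial.

\begin{construction}[for Theorem~\ref{thm:cta}]\label{con:cta}
Given an instance as in Proposition~\ref{prop:gj}, let
\[
 b_i\coloneqq4a_i-t\qquad\text{and}\qquad M\coloneqq1+\Bigl(\sum_{i=1}^{4n}|b_i|\Bigr)^2 .
\]
The graph~$H$ consists of $4n$ disjoint cliques, the $i$-th of which has $M+b_i$ vertices. Since
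$\sum_i b_i=0$, it has $N=4nM$ vertices. Set $k\coloneqq n\binom{4M}{2}-|E(H)|$.\hfill$\diamond$
\end{construction}

\begin{lemma}\label{lem:cta}
The \FP{} instance has a solution if and only if $(H,k)$ has one.
\end{lemma}

\begin{proof}
The cluster graphs that arise from~$H$ by insertions are those obtained by merging whole cliques.
They thus correspond to the partitions of $\{1,\dots,4n\}$ into nonempty sets $I_1,\dots,I_p$, where
the $j$-th cluster has size
\[
 s_j=|I_j|M+x_j\qquad\text{with}\qquad x_j\coloneqq\sum_{i\in I_j}b_i=4\sum_{i\in I_j}a_i-t|I_j|.
\]
Exactly $k$ edges are inserted if and only if $\sum_j s_j(s_j-1)=4nM(4M-1)$. As $\sum_j s_j=4nM$, this
is the same as
\begin{equation}\label{eq:key}
 \sum_{j=1}^{p}s_j(s_j-4M)=0 .
\end{equation}
A partition into quadruples of sum~$t$ has $s_j=4M$ for all~$j$ and so satisfies~\eqref{eq:key}.

Conversely, suppose that \eqref{eq:key} holds. Modulo~$M$, it reads $\sum_j x_j^2\equiv0$. But
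\[
 0\le\sum_j x_j^2\le\Bigl(\sum_j|x_j|\Bigr)^2\le\Bigl(\sum_i|b_i|\Bigr)^2<M,
\]
so every $x_j$ is zero. That is, $4\sum_{i\in I_j}a_i=t|I_j|$. Since $t$ is odd, $4$ divides~$|I_j|$,
and hence $s_j=|I_j|M\ge4M$. Thus no term of~\eqref{eq:key} is negative, and all of them vanish. This
gives $|I_j|=4$ and $\sum_{i\in I_j}a_i=t$ for every~$j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cta}]
Since $|b_i|<M$, all clique sizes in Construction~\ref{con:cta} lie strictly between $0$ and~$2M$.
Hence $|E(H)|\le4n\binom{2M}{2}<n\binom{4M}{2}$, so $k>0$. From $n\ge2$ we get
$k\le8nM^2\le4n^2M^2=N^2/4$. The input is unary, so the construction takes polynomial time. The
theorem now follows from Proposition~\ref{prop:gj} and Lemma~\ref{lem:cta}.
\end{proof}

\section{Conclusion}

Fairness and the budget together prescribe an exact number of insertions, and one congruence turns
this global count into a condition on every single cluster. The proof also shows that \FCC{} stays
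NP-hard when the blue graph consists of cliques whose sizes all lie within $\sqrt M$ of a common
value~$M$. We have not revisited the results of Froese et al.~\cite{FKN22} on the deletion and editing
variants. It would be interesting to see whether congruences also shorten hardness proofs for other
modification problems with an exact budget.

\end{document}
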